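\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bSig}{\bm{\Sigma}}
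\newcommand{\hSig}{\hat{\bm{\Sigma}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Sharp Limits on the Efficiency Gained from Phase Functions in a Linear Errors-in-Variables Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
In a linear errors-in-variables model with replicates and symmetric heteroscedastic errors, moment correction can be combined with phase function equations by the generalized method of moments. This paper determines how much asymptotic efficiency the combination can gain, allowing all frequencies and all bounded subject weights computed from the within-subject covariance matrix. Let $S$ be the signal-to-noise ratio, and let $G$ be the relative efficiency minus one, summed over the $p+1$ parameter directions. We assume that the errors satisfy moment and Fisher information bounds, and that the standardized covariates have a bounded moment of order $\nu>2$ in every direction. If $\nu>1+\sqrt3$, then $G$ is at most of order $\min\{p,(1+S)^{1/\nu}\}$. For sub-Gaussian covariates the order is $\min\{p,\log(e+S)\}$. In both cases, at fixed $S$, the determinant of the covariance matrix improves by at most a constant factor, however many covariates there are. We also find the order for $2<\nu\le 1+\sqrt3$, where it is unbounded in $p$. When the covariate moment bound is a sufficiently large constant, we construct covariates for which $1+G$ attains each of these orders. The construction requires that $S$ be bounded away from zero, and it excludes errors close to the case of normal residuals with negligible measurement error.
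\end{quotation}

\section{Introduction}

A regression on covariates that are measured with error is biased unless the error is accounted for \citep{carroll2006}. When each subject is measured more than once, the usual remedy is moment correction, which uses only second moments. If the errors are symmetric, further equations are available, because adding symmetric noise with a positive characteristic function does not change the phase of a characteristic function. The outcome and the observed linear predictor then have the same phase function at the true parameter. This paper asks how much these further equations can be worth.

Phase functions were used for deconvolution by \citet{delaigle2016} and for errors-in-variables regression by \citet{nghiem2020}. \citet{nghiem2023} combined weighted phase function equations with moment correction by the generalized method of moments (GMM) of \citet{hansen1982}. They gave an asymptotic covariance formula, and compared estimators in simulations by the determinant of a robust mean squared error matrix. With contaminated normal errors, $500$ subjects and minimax weights, their Tables 1 and 2 show the determinant improving by a factor of $1.9$ to $2.4$ with two covariates, and $1.1$ to $1.4$ with four. General theory says when extra moment conditions add nothing \citep{breusch1999} and how to use a continuum of them \citep{carrasco2000}, and \citet{bickel1987} found efficient estimators under normal errors. Work on regression from unpaired samples, such as \citet{hsu2017} and \citet{balabdaoui2025}, concerns recovery and identification. To our knowledge, the size of the gain from phase function equations has not been bounded before.

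We determine its largest possible order in terms of the number of covariates $p$, the signal-to-noise ratio $S$, and the number $\nu$ of moments that the standardized covariates have uniformly over directions. The upper bound requires only moment and Fisher information bounds on the errors, besides the independence and symmetry in the model. It holds for all kernels and frequency cutoffs at once, and for all bounded weights based on the within-subject covariance matrix. It shows that a fixed percentage gain in a fixed fraction of the parameter directions requires $1+S$ to be at least of order $p^\nu$. At fixed $S$, the gain summed over all directions stays bounded if $\nu>1+\sqrt3$. Under a nondegeneracy condition, a construction shows that the exponent and the threshold $1+\sqrt3$ are both exact. All results concern asymptotic covariance matrices as the sample size grows with $p$ fixed, and the constants do not depend on $p$.

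Several ideas in the proofs come from elsewhere. Writing GMM information as a projection of a score is standard \citep[Section 5]{newey1994}. Our upper bound slices the inverse regression curve of \citet{li1991}; see also \citet{hall1993}. It is an analogue, with noise in place of a quantizer, of the bounds of \citet{barnes2020} on the trace of the Fisher information in a quantized sample. The exponent comes from the fact that almost Euclidean subspaces of $\ell_\nu^M$ have largest dimension of order $M^{2/\nu}$ \citep{bennett1977,figiel1977}. Here $M\approx\sqrt{1+S}$ is the number of values of the linear predictor that can be told apart through the noise.

Section 2 sets out the model and the two kinds of equations. Section 3 defines the gain and states the upper and lower bounds. Section 4 gives an example in which a different estimator halves every variance, and Section 5 concludes. The proofs are in the Supplementary Materials.

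\section{Moment-corrected and phase function equations}

\subsection{Model formulation}

The data are $n$ independent copies of $(y,\bW_1,\ldots,\bW_r)$, where $r\ge2$ and
\begin{equation}
y=\gamma+\bX^\top\bbeta+\varepsilon,\qquad \bW_k=\bX+\bU_k,\quad k=1,\ldots,r.
\label{eq:model}
\end{equation}
Here $\bX\in\mathbb{R}^p$, and an error-free covariate is a coordinate in which the $\bU_k$ vanish. Let $\bar\bW$ and $\bar\bU$ denote averages over the replicates, and let $\hSig$ be the sample covariance matrix of $\bW_1,\ldots,\bW_r$, which depends only on the $\bU_k$. Put
\[
V=\bX^\top\bbeta,\qquad \eta=\bar\bU^\top\bbeta,\qquad R=y-\gamma-\bar\bW^\top\bbeta=\varepsilon-\eta .
\]
To include the intercept, let $\tilde\bX=(1,\bX^\top)^\top$, $\tilde\bW_k=(1,\bW_k^\top)^\top$ and $\tilde\bU_k=(0,\bU_k^\top)^\top$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm, $\|\bY\|_\nu=(\E|\bY|^\nu)^{1/\nu}$, and $\phi_Z$ for the characteristic function of $Z$.

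\begin{condition}\label{c:model}
The quantities $\bX$, $\varepsilon$ and $(\bU_1,\ldots,\bU_r)$ are independent and have finite variances. The last two are symmetric about zero, and $\E(\bU_k\bU_{k'}^\top)=\mathbf{0}$ for $k\ne k'$. The variances $\sigma_0^2=\Var(\varepsilon)$ and $\sigma_1^2=\Var(\eta)$ are positive. Finally, $\E\bX=\mathbf{0}$, $\Var(\bX)=\bI$ and $\Var(R)=\sigma_0^2+\sigma_1^2=1$.
\end{condition}

Condition \ref{c:model} allows each subject to have its own symmetric error distribution, drawn at random, from which the replicates are sampled. The last sentence is a normalization, since relative efficiencies are unchanged by an affine change of the covariates or a rescaling of the outcome. The signal-to-noise ratio is
\[
S=\Var(V)/\Var(R)=|\bbeta|^2 .
\]
If $\Var(\bar\bU)\succeq\delta\bI$, so that no direction is measured almost perfectly, then $S\le1/\delta$ whatever the coefficients are.

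For the next condition, define
\[
\bmm_U=\frac{1}{r(r-1)}\sum_{k\ne k'}\tilde\bU_k(\varepsilon-\bU_{k'}^\top\bbeta),\qquad
\bOm=\bI+\E(\bmm_U\bmm_U^\top).
\]
For an absolutely continuous density $f$, let
\[
\mathcal{U}(f)=\sum_{j\in\mathbb{Z}}\ \sup_{j\le x<j+1}\Big\{(1+|x|^3)f(x)+\frac{f'(x)^2}{f(x)}\Big\},
\]
with $0/0=0$. Let $f_0$ be the density of $z_0=\varepsilon/\sigma_0$, and let $f_1$ be the conditional density of $z_1=\eta/\sigma_1$ given $\hSig$.

\begin{condition}\label{c:errors}
The densities $f_0$ and $f_1$ exist and are absolutely continuous. For a constant $B\ge1$, we have $\mathcal{U}(f_0)\le B$, $\E\,\mathcal{U}(f_1)\le B$ and $\|\bOm\|_\op\le B$.
\end{condition}

The first two bounds ask for a finite third moment and finite Fisher information, with integrals replaced by upper Riemann sums. No relation between $\sigma_0$ and $\sigma_1$ is required. Section \ref{s:verify} verifies the condition for normal errors, contaminated normal errors, and Student errors with more than three degrees of freedom. The subject-specific scale matrix $\bSig$ may be arbitrary there, provided that $\|\bSig\|_\op$ is bounded and $\bbeta^\top\bSig\bbeta$ varies between subjects by a bounded factor.

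\begin{condition}\label{c:cov}
For some $2<\nu<\infty$ and $K\ge1$, we have $\|\bu^\top\bX\|_\nu\le K$ for every unit vector $\bu$. We use $\nu=\infty$ to denote the sub-Gaussian case, in which $\|\bu^\top\bX\|_\kappa\le K\sqrt\kappa$ for every unit vector $\bu$ and every $\kappa\ge2$.
\end{condition}

For finite $\nu$, Condition \ref{c:cov} holds with $K$ free of $p$ for log-concave covariates, and for independent covariates with bounded $\nu$th moments. It is stronger than a bound on each coordinate separately. The last condition is used only for the lower bound.

\begin{condition}\label{c:room}
With $v=\tr(\bOm)/(p+1)$, we have $S\ge1/B$ and
\[
\sup_{|t|\le B}\big|\phi_R(t)-e^{-vt^2/2}\big|\ge1/B .
\]
\end{condition}

The displayed inequality holds, after enlarging $B$, if $R$ has a fixed non-normal distribution or if $v-1$ is bounded away from zero; see Section \ref{s:verify}. It excludes nearly normal residuals combined with negligible measurement error.

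\subsection{Moment correction}

The moment-corrected estimator of $(\gamma,\bbeta)$ sets to zero the sample mean of
\[
\bmm=\frac{1}{r(r-1)}\sum_{k\ne k'}\tilde\bW_k(y-\gamma-\bW_{k'}^\top\bbeta).
\]
This is the same as subtracting $\hSig/r$ from $\bar\bW\bar\bW^\top$ in the normal equations. At the true parameter, $\bmm=\tilde\bX R+\bmm_U$. By symmetry $\E(R\bmm_U)=\mathbf{0}$, so $\Var(\bmm)=\bOm$. The expected Jacobian is $-\bI$, and hence $\bOm$ is the asymptotic covariance matrix of the estimator.

\subsection{Phase function equations}

Let $q$ be a bounded function of $\hSig$. For a trial intercept $a$ and slope $\mathbf{b}$, the weighted empirical phase function of the fitted values is compared with that of the outcomes through
\[
\hat D_{t,q}(a,\mathbf{b})=\frac1{n^2}\sum_{j=1}^n\sum_{j'=1}^n q(\hSig_j)\sin\{t(a+\bar\bW_j^\top\mathbf{b}-y_{j'})\}.
\]
A \emph{phase equation} is an equation $\int w(t)\hat D_{t,q}\,dt=0$, where $w$ is bounded and compactly supported. The statistic $\hat D_{t,q}$ is the imaginary part of a product of two sample means. At the true parameter it is therefore equal, up to $O_p(n^{-1})$, to the sample mean of
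\begin{equation}
g_{t,q}=\mathrm{Im}\Big[\overline{\phi_V(t)}\,e^{itV}\big\{\phi_\varepsilon(t)\,q\,e^{it\eta}-\chi_q(t)e^{it\varepsilon}\big\}\Big],
\qquad \chi_q(t)=\E(qe^{it\eta}).
\label{eq:g}
\end{equation}
By symmetry, $\chi_q$ is real and $\E g_{t,q}=0$.

\citet{nghiem2023} use the gradient of an integral of $\hat D_{t,q}^2$ against a kernel. For a fixed cutoff, this is to first order a list of $p+1$ phase equations, in which $w$ is the kernel times a limiting partial derivative of $\hat D_{t,q}$. Their equal weights are of the form considered here. So are their minimax weights, with the pooled estimate of $\Var(\bX)$ replaced by its limit. Their quasi-likelihood weights also depend on the $\bar\bW_j$ and are not covered.

\section{The efficiency of GMM estimators}

\subsection{The total gain}

Let $\cM$ be the span of the entries of $\bmm$, and let $\cG$ be the closed span in $L^2$ of all the $g_{t,q}$. We write $\Pi_\cM$, $\Pi_\cG$ and $\Pi$ for the orthogonal projections onto $\cM$, $\cG$ and $\cM+\cG$, applied to vectors entry by entry. Define
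\[
\psi_0=-\frac{f_0'(z_0)}{f_0(z_0)},\quad \psi_1=-\frac{f_1'(z_1)}{f_1(z_1)},\quad
\psi=\sigma_0\psi_0-\sigma_1\psi_1,\quad \bell=\tilde\bX\psi,
\]
and let $\cI=\Var(\Pi\bell)$. The first lemma identifies $\cI^{-1}$ as the best covariance matrix available to GMM.

\begin{lemma}\label{l:info}
Assume Conditions \ref{c:model} and \ref{c:errors}. Add any finite list of phase equations to the moment-corrected equations. Let $\mathbf{J}$ be the limiting Jacobian of the stacked equations, and suppose that their asymptotic covariance matrix $\bm\Xi$ is nonsingular. Then the optimal GMM covariance matrix satisfies
\[
(\mathbf{J}^\top\bm\Xi^{-1}\mathbf{J})^{-1}\succeq\cI^{-1},
\]
and $\cI^{-1}$ is a limit of such matrices. The eigenvalues of $\bOm\cI$ lie in $[1,B^2]$.
\end{lemma}

The proof is in Section \ref{s:info}. The eigenvalues $e_0,\ldots,e_p$ of $\bOm\cI$ are the best attainable efficiencies relative to moment correction. We define the \emph{total gain} as
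\[
G=\sum_{a=0}^p(e_a-1).
\]
At most $G/\delta$ of the efficiencies exceed $1+\delta$. Also, Lemma \ref{l:info} and $\bI\preceq\bOm\preceq B\bI$ give
\begin{equation}
\frac{G}{B^2}\le\log\frac{\det\bOm}{\det\cI^{-1}}\le G,
\qquad
\frac{\tr(\cI^{-1})}{\tr(\bOm)}\ge1-\frac{BG}{p+1}.
\label{eq:det}
\end{equation}
Thus $G$ has the order of the logarithm of the best improvement in the determinant.

\subsection{An upper bound}

The gain is controlled by the inverse regression curve $\bmu=\E(\tilde\bX\mid V)$. Each slice of the range of $V$, one residual standard deviation wide, contributes only an operator norm, where the trivial bound would have a trace.

\begin{lemma}\label{l:slice}
Assume Conditions \ref{c:model} and \ref{c:errors}. There is a constant $C$, depending only on $B$, such that for every $M\in\{0,1,\ldots,\infty\}$,
\[
G\le C\sum_{-M\le j<M}\big\|\E(\bmu\bmu^\top;\,j\le V<j+1)\big\|_\op+C\,\E(|\bmu|^2;\,|V|\ge M).
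\]
\end{lemma}

The proof is in Section \ref{s:slice}. The lemma shows that skewness of the individual covariates is not enough for a large gain. If the covariates are exchangeable and their coefficients are equal, then $\bmu$ is affine in $V$ and $\E|\bmu|^2=2$. Taking $M=0$ gives $G\le 2C$, whatever $p$, $S$ and the skewness may be.

To state the main result for $\nu<\infty$, let $\alpha=\nu(\nu-2)/2$ and $d=\min\{p,(1+S)^{1/\nu}\}$. Note that $\alpha=1$ exactly when $\nu=1+\sqrt3$. Define
\begin{equation}
\Lambda_\nu(p,S)=
\begin{cases}
\min\{p,\log(e+S)\}, & \nu=\infty,\\
d, & 1+\sqrt3<\nu<\infty,\\
d\,\{\log(ep/d)\}^{2/\nu}, & \nu=1+\sqrt3,\\
d^{\alpha}p^{1-\alpha}, & 2<\nu<1+\sqrt3 .
\end{cases}
\label{eq:rate}
\end{equation}

\begin{theorem}\label{t:upper}
Consider model \eqref{eq:model} and assume Conditions \ref{c:model}, \ref{c:errors} and \ref{c:cov}. Then
\[
G\le C\,\Lambda_\nu(p,S),
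\]
where $C$ depends only on $\nu$, $K$ and $B$.
\end{theorem}

The proof is in Section \ref{s:upper}. With four moments, the total gain is at most of order $(1+S)^{1/4}$ in every dimension. If in addition $\Var(\bar\bU)\succeq\delta\bI$, it is bounded uniformly in $p$ and $\bbeta$. By \eqref{eq:det}, the phase equations then remove a fraction of order at most $1/p$ of the total variance.

\subsection{A matching construction}

\begin{theorem}\label{t:lower}
For $2<\nu\le\infty$ and $B\ge1$, there are constants $K_0$ and $c>0$, depending only on $\nu$ and $B$, with the following property. Take any $p$, any $\bbeta$ and any error distribution for which Conditions \ref{c:model}, \ref{c:errors} and \ref{c:room} hold. Then there is a standardized covariate distribution that satisfies Condition \ref{c:cov} with $K=K_0$ and for which
\[
1+G\ge c\,\Lambda_\nu(p,S).
\]
This remains true if only the equal weights $q=1$ are allowed.
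\end{theorem}

The proof is in Section \ref{s:lower}. The linear predictor is placed on a widely spaced lattice, and its value encodes a sign vector in many other directions. The phase equations recover these signs from the outcome and from the fitted value separately. When $\nu\le1+\sqrt3$, the useful lattice points lie far out in the tail of the predictor. The functions $w$ are chosen to suit the covariate distribution, and we do not claim that one fixed kernel attains the bound.

For $K\ge K_0$ and errors as in Theorem \ref{t:lower}, the supremum of $1+G$ over covariate distributions therefore has exact order $\Lambda_\nu(p,S)$. With $S$ and $B$ fixed, it is bounded as $p\to\infty$ if and only if $\nu>1+\sqrt3$.

\section{An example with contaminated normal errors}

A small total gain does not mean that moment correction is nearly efficient. Take $r=2$, independent errors $\bU_k\sim N(\mathbf{0},\bI)$, $|\bbeta|=1$ and
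\[
\varepsilon\sim0.9N(0,1)+0.1N(0,10^2).
\]
In this section we do not rescale the outcome. Then $\Var(R)=11.4$, so the covariance matrix of moment correction is at least $11.4\,\bI$.

Consider instead one Newton step, started at the moment-corrected estimator, for the instrumental variable equations
\[
\sum_{j=1}^n\tilde\bW_{j1}\sin\{(y_j-\gamma-\bW_{j2}^\top\bbeta)/2\}=\mathbf{0}.
\]
Let $\phi$ be the characteristic function of $\varepsilon-\bU_2^\top\bbeta$, a symmetric variable that is independent of $\bW_1$. The equations are unbiased and have Jacobian $-\phi(1/2)\bI/2$. Since $\phi(t)\ge0.9e^{-t^2}$, the asymptotic covariance matrix is
\[
\frac{2\{1-\phi(1)\}}{\phi(1/2)^2}\,\E(\tilde\bW_1\tilde\bW_1^\top)
\preceq\frac{4(1-0.9e^{-1})}{0.81e^{-1/2}}\,\bI\preceq5.5\,\bI .
\]
This estimator more than halves every variance, for every standardized covariate distribution. It improves the determinant by a factor of at least $2^{p+1}$. Under Condition \ref{c:cov} with $\nu>1+\sqrt3$, Theorem \ref{t:upper} shows that all the phase equations together improve it by a factor that is bounded in $p$.

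\section{Conclusion}

We have found the largest order of the efficiency that phase function equations can add to moment correction, under the conditions of Section 2. These equations see the covariates only through one noisy linear combination. Their value is limited by how many values of that combination can be told apart, and by the tails of the covariates. Changing the kernel, or regularizing $\hSig$ before computing the phase function weights, does not remove the limit.

Some questions remain. Our constants are not sharp, and the bounds do not rule out large gains with one or two covariates. We have not treated weights that depend on the averaged measurements, or finite-sample behavior. The example in Section 4 suggests that, with many covariates, it is more useful to add equations that keep each outcome paired with its whole covariate vector.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
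\centerline{\Large\bf Supplementary Materials}

\section{Proof of Lemma \ref{l:info}}\label{s:info}

Call a function of the errors even or odd according to its behavior when $(\varepsilon,\bU_1,\ldots,\bU_r)$ changes sign. Then $\hSig$ and $\bmm_U$ are even. The densities $f_0$ and $f_1$ are symmetric, so $\psi$ is odd, as is $R$. Condition \ref{c:errors} gives $\E\psi_0^2\le B$ and $\E\psi_1^2\le B$, and hence $\E\psi^2\le B$. Integration by parts, conditionally on $\hSig$, gives
\begin{equation}
\E(\psi_0e^{it\varepsilon})=it\sigma_0\phi_\varepsilon(t),\qquad
\E(\psi_1qe^{it\eta})=it\sigma_1\chi_q(t),\qquad
\E(\psi R)=1 .
\label{eq:stein}
\end{equation}
Since $\bmm_U\psi$ is odd, it follows that $\E(\bmm\bell^\top)=\bI$.

The probability limit of $\hat D_{t,q}(a,\mathbf{b})$ is
\[
\E\big(qe^{it\bar\bU^\top\mathbf{b}}\big)\,\phi_\varepsilon(t)\,
\mathrm{Im}\big\{\overline{\phi_V(t)}\,\E e^{it(a-\gamma+\bX^\top\mathbf{b})}\big\},
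\]
because the first two factors are real. The last factor vanishes at the true parameter, so the limiting gradient there is
\[
\chi_q(t)\phi_\varepsilon(t)\,\mathrm{Im}\big\{it\,\overline{\phi_V(t)}\,\E(\tilde\bX e^{itV})\big\}.
\]
By \eqref{eq:stein}, $\E[\psi\{\phi_\varepsilon qe^{it\eta}-\chi_qe^{it\varepsilon}\}]=-it\phi_\varepsilon\chi_q$. Comparing with \eqref{eq:g}, the gradient equals $-\E(g_{t,q}\bell)$.

Let $\mathbf{s}$ stack $\bmm$ and the variables $\int w(t)g_{t,q}\,dt$ that belong to the chosen equations. We have shown that $\mathbf{J}=-\E(\mathbf{s}\bell^\top)$, and $\bm\Xi=\Var(\mathbf{s})$. Thus $\mathbf{J}^\top\bm\Xi^{-1}\mathbf{J}$ is the covariance matrix of the projection of $\bell$ onto the span of $\mathbf{s}$. That span lies in $\cM+\cG$, which proves the inequality.

The map $t\mapsto g_{t,q}$ is bounded and continuous in $L^2$. Hence the variables $\int w(t)g_{t,q}\,dt$ span a dense subspace of $\cG$, and $\Pi\bell$ is a limit of projections of this kind. Linearly dependent equations can be discarded along the way. Finally, $\Pi_\cM\bell=\bOm^{-1}\bmm$, so
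\[
\bOm^{-1}\preceq\cI\preceq\Var(\bell)\preceq B\bI .
\]
This gives the range of the eigenvalues. \qed

\section{Proof of Lemma \ref{l:slice}}\label{s:slice}

The proof first reduces the gain to projections onto $\cG$ alone, and then bounds these projections slice by slice. Constants depend only on $B$.

\subsection{Reduction to the phase equations}

Let $\bxi=\bOm\bell-\bmm=\bOm(\bell-\Pi_\cM\bell)$. Its entries are orthogonal to $\cM$, and $\|\Var(\bxi)\|_\op\le B^3$. From the orthogonal decomposition $\Pi\bell=\bOm^{-1}\bmm+\bOm^{-1}\Pi\bxi$ we obtain $G=\|\bOm^{-1/2}\Pi\bxi\|_2^2$. Therefore
\begin{equation}
B^{-1}\|\Pi_\cG\bxi\|_2^2\le G\le\|\Pi\bxi\|_2^2 .
\label{eq:sandwich}
\end{equation}

Averaging \eqref{eq:g} over $V$ gives
\[
\E(g_{t,q}\bmm_U)=|\phi_V(t)|^2\,\E\big[\bmm_U\{\phi_\varepsilon(t)q\sin(t\eta)-\chi_q(t)\sin(t\varepsilon)\}\big]=\mathbf{0},
\]
since the integrand is odd. Also, every element of $\cG$ is a function of $V$ and the errors. It follows that
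\begin{equation}
\Pi_\cG\bmm=\Pi_\cG(\bmu R),\qquad
\Pi_\cG\bxi=\Pi_\cG\{(\psi\bOm-R\bI)\bmu\}.
\label{eq:reduce}
\end{equation}

The operator $\Pi_\cG\Pi_\cM$ on $\cG$ is self-adjoint and has finite rank. Let $(u_a)$ be an orthonormal basis of $\cG$ consisting of eigenvectors, with eigenvalues $c_a\in[0,1]$. The entries of $\bOm^{-1/2}\bmm$ are an orthonormal basis of $\cM$, so
\[
\sum_ac_a=\|\Pi_\cG\bOm^{-1/2}\bmm\|_2^2\le\|\Pi_\cG\bmm\|_2^2 .
\]
The variables $u_a-\Pi_\cM u_a$ are orthogonal and have squared norms $1-c_a$. Their closed span is the orthogonal complement of $\cM$ in $\cM+\cG$. Hence
\[
\|\Pi\bxi\|_2^2=\sum_{a:\,c_a<1}\frac{|\E(\bxi u_a)|^2}{1-c_a}.
\]
The terms with $c_a\le1/2$ sum to at most $2\|\Pi_\cG\bxi\|_2^2$. There are at most $2\sum_ac_a$ other terms. Each has the form $|\E(\bxi u)|^2$ with $\|u\|_2=1$, and so is at most $\|\Var(\bxi)\|_\op$. With \eqref{eq:sandwich} and \eqref{eq:reduce}, this gives
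\begin{equation}
G\le C\|\Pi_\cG(\bmu\psi)\|_2^2+C\|\Pi_\cG(\bmu R)\|_2^2 .
\label{eq:two}
\end{equation}

\subsection{Slicing}

Each of $\psi$ and $R$ is a difference of two terms $\sigma\zeta$, where $(\sigma,\zeta)$ is one of $(\sigma_0,z_0)$, $(\sigma_0,\psi_0)$, $(\sigma_1,z_1)$ and $(\sigma_1,\psi_1)$. Put $\bY=\bmu\,1\{-M\le V<M\}$, and let $L$ denote the sum of operator norms in the lemma. Since $\zeta$ is independent of $V$,
\[
\|(\bmu-\bY)\sigma\zeta\|_2^2\le B\,\E(|\bmu|^2;\,|V|\ge M).
\]
As $\sigma\le1$, it is therefore enough by \eqref{eq:two} to prove
\begin{equation}
\|\Pi_\cG(\bY\zeta)\|_2^2\le32B^2L/\sigma .
\label{eq:claim}
\end{equation}

Suppose that $\zeta$ is $z_1$ or $\psi_1$. Let $\bg$ be a vector whose entries are finite linear combinations of the $g_{t,q}$. By \eqref{eq:g}, it is a function of $V+\varepsilon$ plus a function of $(V+\eta,\hSig)$. Draw a new, independent set of measurement errors, keep $\bX$ and $\varepsilon$, and mark the resulting quantities with a star. The difference $\bg-\bg^*$ is measurable with respect to the $\sigma$-field $\mathcal{F}$ generated by
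\[
V/\sigma+z_1,\qquad V/\sigma+z_1^*,\qquad \hSig,\qquad \hSig^* .
\]
The variable $\zeta$ has mean zero and is independent of $(\bg^*,\bY)$. Thus
\[
\E(\bg^\top\bY\zeta)=\E\{(\bg-\bg^*)^\top\bY\zeta\}\le2\|\bg\|_2\,\|\E(\bY\zeta\mid\mathcal{F})\|_2 .
\]
Take the supremum over $\bg$ with $\|\bg\|_2\le1$. The squared length of a mean vector is at most the operator norm of the second moment matrix, so
\begin{equation}
\|\Pi_\cG(\bY\zeta)\|_2^2\le4\,\E\big\|\E(\bY\bY^\top\zeta^2\mid\mathcal{F})\big\|_\op .
\label{eq:op}
\end{equation}

Now fix $\hSig$ and $\hSig^*$. Let $k(x)=x^2f_1(x)$ if $\zeta=z_1$, and $k(x)=f_1'(x)^2/f_1(x)$ if $\zeta=\psi_1$. By Bayes' formula, the conditional mean of the operator norm in \eqref{eq:op} is
\[
\iint\big\|\E_V\{\bY\bY^\top k(x-V/\sigma)f_1^*(x^*-V/\sigma)\}\big\|_\op\,dx\,dx^* .
\]
Divide each interval $[j,j+1)$ into at most $2/\sigma$ pieces of length at most $\sigma$, and split $\E_V$ accordingly. On each piece, replace the two scalar factors by their suprema over that piece. These suprema have integrals at most $2\mathcal{U}(f_1)$ in $x$ and $2\mathcal{U}(f_1^*)$ in $x^*$. The remaining matrix is at most $\E(\bmu\bmu^\top;\,j\le V<j+1)$ in the positive semidefinite order. The double integral is therefore at most $8\,\mathcal{U}(f_1)\mathcal{U}(f_1^*)L/\sigma$.

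Averaging over the independent matrices $\hSig$ and $\hSig^*$ proves \eqref{eq:claim}. If $\zeta$ is $z_0$ or $\psi_0$, redraw $\varepsilon$ instead, and let $\mathcal{F}$ be generated by $V/\sigma+z_0$ and $V/\sigma+z_0^*$. The same argument applies with $f_0$ in place of $f_1$ and $f_1^*$. \qed

\section{Proof of Theorem \ref{t:upper}}\label{s:upper}

Lemma \ref{l:slice} with $M=0$ gives $G\le C(p+1)$. Put $\tau=\sqrt{1+S}$ and $a_j=\Prob(j\le V<j+1)$.

First let $\nu<\infty$. If $d=p$, then $\Lambda_\nu=p$ and the proof is complete, so assume that $d=\tau^{2/\nu}<p$. By Jensen's inequality, $\|\bu^\top\bmu\|_\nu\le2K$ for unit vectors $\bu$. H\"older's inequality and Lemma \ref{l:slice} give
\begin{equation}
G\le C_BK^2\Big\{\sum_{|j|\le M}a_j^{1-2/\nu}+p\,\Prob(|V|\ge M)^{1-2/\nu}\Big\},
\label{eq:holder}
\end{equation}
where $C_B$ depends only on $B$. Take $M=\lceil p^{\nu/2}\rceil\ge\tau$. By Markov's inequality, the second term in braces is at most
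\[
p(K\tau/M)^{\nu-2}\le Cp(d/p)^\alpha\le C\Lambda_\nu .
\]
For the first term, note that $\sum_ja_j(1+|j|/\tau)^\nu\le\E(2+|V|/\tau)^\nu\le(3K)^\nu$. Another application of H\"older's inequality gives
\[
\sum_{|j|\le M}a_j^{1-2/\nu}\le(3K)^{\nu-2}\Big\{\sum_{|j|\le M}(1+|j|/\tau)^{-\alpha}\Big\}^{2/\nu}.
\]
The last sum is at most $C\tau$ if $\alpha>1$, at most $C\tau\log(eM/\tau)$ if $\alpha=1$, and at most $C\tau^\alpha M^{1-\alpha}$ if $\alpha<1$. Raising these bounds to the power $2/\nu$ gives the last three lines of \eqref{eq:rate}.

In the sub-Gaussian case, apply \eqref{eq:holder} with $M=\infty$, with moment order $\kappa=4\log(e+S)\ge4$, and with $K\sqrt\kappa$ in place of $K$. The Cauchy--Schwarz inequality gives
\[
\sum_j\sqrt{a_j}\le\Big\{\sum_ja_j(1+|j|/\tau)^2\Big\}^{1/2}\Big\{\sum_j(1+|j|/\tau)^{-2}\Big\}^{1/2}\le6\sqrt\tau .
\]
By Jensen's inequality, $\sum_ja_j^{1-2/\kappa}\le(6\sqrt\tau)^{4/\kappa}\le6e^{1/4}$. Hence $G\le C\kappa$. \qed

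\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

Since $G\ge0$ and $\Lambda_\nu\le p$, we may assume that $\Lambda_\nu$ and $p$ exceed any given constant. We first find many directions in which there is room for a gain. We then construct the covariates and exhibit a vector of elements of $\cG$ that is correlated with $\bxi$.

\subsection{A frequency and a subspace}

We have the identity
\[
\phi_R(s)-e^{-vs^2/2}=\int_0^se^{-v(s^2-t^2)/2}\{vt\phi_R(t)+\phi_R'(t)\}\,dt .
\]
By Condition \ref{c:room}, there is therefore a $t\in(0,B]$ with $|vt\phi_R(t)+\phi_R'(t)|\ge B^{-2}$. Fix this $t$ and set
\[
\bA=t\phi_R(t)\bOm+\phi_R'(t)\bI .
\]
Then $|\tr\,\bA|\ge(p+1)B^{-2}$. Since $|\phi_R'(t)|\le t$, we also have $\|\bA\|_\op\le2Bt\le2B^2$. It follows that $t\ge1/(2B^3)$, and that at least $(p+1)/(4B^4)$ eigenvalues of $\bA$ have a common sign and modulus at least $1/(2B^2)$.

Intersect the span of their eigenvectors with the orthogonal complement of $(1,\mathbf{0}^\top)^\top$ and $(0,\bbeta^\top)^\top$. For large $p$, this gives a subspace $\mathcal{W}$ of dimension at least $c_0p$, where $c_0=1/(8B^4)$. On $\mathcal{W}$ the quadratic form of $\bA$ has constant sign, and
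\begin{equation}
|\mathbf{x}^\top\bA\mathbf{x}|\ge|\mathbf{x}|^2/(2B^2).
\label{eq:definite}
\end{equation}
We also regard $\mathcal{W}$ as a subspace of $\mathbb{R}^p$ orthogonal to $\bbeta$.

\subsection{The covariates}

Let $M_0$ be the smallest power of two that is at least $\sqrt{1+S}$, and put $M_l=2^lM_0$. Since $S\ge1/B$, we have $S\le M_0^2\le8BS$. Choose a finite set $\cL$ of levels and dimensions $d_l$ as follows. For $\nu<\infty$, let $J\ge-1$ be the largest integer with $\sum_{l=0}^JM_l^{2/\nu}\le c_0p$.
\begin{itemize}
\item[(a)] If $\nu=\infty$, take $\cL=\{0\}$ and $d_0=\lfloor\min(\log_2M_0,c_0p)\rfloor$.
\item[(b)] If $\nu<\infty$, and $\alpha>1$ or $J\le0$, take $\cL=\{0\}$ and $d_0=\lfloor\min(M_0^{2/\nu},c_0p)\rfloor$.
\item[(c)] If $\alpha<1$ and $J\ge1$, take $\cL=\{J\}$ and $d_J=\lfloor M_J^{2/\nu}\rfloor$.
\item[(d)] If $\alpha=1$ and $J\ge1$, take $\cL=\{l:J/2\le l\le J\}$ and $d_l=\lfloor M_l^{2/\nu}\rfloor$.
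\end{itemize}
In every case $\sum_{l\in\cL}d_l\le c_0p$. We can thus identify the spaces $\mathbb{R}^{d_l}$ with mutually orthogonal subspaces $\mathcal{W}_l$ of $\mathcal{W}$.

We use the following result of \citet{bennett1975}. If $2\le\nu<\infty$ and $\mathbf{Q}$ is an $M\times D$ matrix of independent uniform signs, then
\[
\E\sup_{|\bu|=1}\Big\{\sum_{j=1}^M|(\mathbf{Q}\bu)_j|^\nu\Big\}^{1/\nu}\le C_\nu\max(M^{1/\nu},D^{1/2}).
\]
For $\nu<\infty$, put $b=1/C_\nu$. As $d_l\le M_l^{2/\nu}$, there are sign vectors $\mathbf{s}_{l1},\ldots,\mathbf{s}_{lM_l}\in\{-1,1\}^{d_l}$ such that
\begin{equation}
M_l^{-1}\sum_j|b\,\bu^\top\mathbf{s}_{lj}|^\nu\le|\bu|^\nu\qquad\text{for all }\bu\in\mathcal{W}_l .
\label{eq:signs}
\end{equation}
For $\nu=\infty$, put $b=1$ and let the $\mathbf{s}_{0j}$ run through $\{-1,1\}^{d_0}$ equally often. In that case, read $1/\nu$ as $0$ and $2^{-l\nu}$ as $1$ below.

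Let $\Delta\ge2$ be an integer multiple of $2\pi/t$. Until we fix it, constants do not depend on $\Delta$. For $l\in\cL$, block $l$ consists of the $4M_l$ odd integers between $8M_l$ and $16M_l$. Let $N$ be an integer random variable that lies in block $l$ with probability
\[
\omega_l=\frac{S}{(16\Delta M_0)^2}\,\frac{2^{-l\nu}}{|\cL|},
\]
and is uniform within each block. Let $N=2M_0+1$ with probability $\omega_*\in[0,\Delta^{-2}]$, and let $N=0$ with the remaining probability $P_0\ge1/2$. If $\omega_*=0$, then $\Delta^2\E N^2\le S$. If $\omega_*=\Delta^{-2}$, then $\Delta^2\Var(N)\ge P_0(2M_0+1)^2\ge S$. By continuity, we can choose $\omega_*$ so that
\[
V=\Delta(N-\E N)
\]
has variance $S$. Moreover $\|N\|_\nu\le16M_0$, so $\|V\|_\nu\le C\Delta\sqrt S$. For $\nu=\infty$, these two bounds hold in the supremum norm.

Divide block $l$ into $M_l$ groups of four consecutive odd integers. On the $j$th group, let $\bF$ equal $b\,\omega_l^{-1/\nu}\mathbf{s}_{lj}$ multiplied in turn by $+1,-1,-1,+1$. Let $\bF$ vanish at all other integers, and abbreviate $\bF(N)$ to $\bF$. The sign pattern gives
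\begin{equation}
\E\bF=\mathbf{0},\qquad \E(V\bF)=\mathbf{0}.
\label{eq:centred}
\end{equation}
If a unit vector $\bu$ has components $\bu_l$ in the $\mathcal{W}_l$, then \eqref{eq:signs} gives $\E|\bu^\top\bF|^\nu\le\sum_l|\bu_l|^\nu\le1$. For $\nu=\infty$, Khintchine's inequality gives $\|\bu^\top\bF\|_\kappa\le\sqrt\kappa$, and $\Var(\bF)\preceq\omega_0\bI$. In all cases $\Var(\bF)\preceq\bI$. Define
\[
\bX=V\bbeta/S+\bF+\mathbf{Z},\qquad
\mathbf{Z}\sim N\{\mathbf{0},\ \bI-\bbeta\bbeta^\top/S-\Var(\bF)\},
\]
with $\mathbf{Z}$ independent of $N$. The covariance matrix of $\mathbf{Z}$ is positive semidefinite because $\bF$ is orthogonal to $\bbeta$. Then $\bX$ is standardized and $\bX^\top\bbeta=V$. Condition \ref{c:cov} holds with a constant $K_0$ that depends only on $\nu$, $B$ and $\Delta$. Put
\begin{equation}
\Gamma=\E|\bF|^2=b^2\sum_{l\in\cL}d_l\,\omega_l^{1-2/\nu}.
\label{eq:Gamma}
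\end{equation}
Since $\E(\bX\mid V)=V\bbeta/S+\bF$, we have $\E|\bmu|^2=2+\Gamma$.

\subsection{The phase equations}

Let $\bH(x)=\bF(|j|)$, where $j$ is the integer nearest to $x/\Delta$, and put $\bh(x)=\bH(x)\sin(tx)$. The sine vanishes at the jumps of $\bH$, so $\bh$ is odd, Lipschitz and compactly supported. Its Fourier transform is therefore integrable, and $\bh(x)=\int_0^\infty\mathbf{w}(s)\sin(sx)\,ds$ for an integrable $\mathbf{w}$. Let $(N',V',\varepsilon',\eta')$ be an independent copy of $(N,V,\varepsilon,\eta)$, with expectation $\E'$. By \eqref{eq:g}, the vector
\[
\bg=-\int_0^\infty\mathbf{w}(s)g_{s,1}\,ds
=\E'\bh(V-V'+\varepsilon-\eta')-\E'\bh(V-V'+\eta-\varepsilon')
\]
has its entries in the closed span of the equal-weight functions $g_{s,1}$.

For $x\in\Delta\mathbb{Z}$ we have $\bh(x+z)=\bH(x+z)\sin(tz)$. Let $\bg_0$ be the result of replacing $\bH(x+z)$ by $\bH(x)$ in both terms of $\bg$, with $x=V-V'$. Every nonzero value of $N$ is odd, and $\bF$ vanishes at even integers. So if $N\ne0$, only $N'=0$ contributes to $\E'\bH(V-V')$, which equals $P_0\bF(N)$. If $N=0$, it equals $\E\bF=\mathbf{0}=P_0\bF(0)$. Hence
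\[
\bg_0=P_0\bF\,\Psi,\qquad \Psi=\phi_\eta(t)\sin(t\varepsilon)-\phi_\varepsilon(t)\sin(t\eta).
\]

We next bound $\bg-\bg_0$. Both $\varepsilon-\eta'$ and $\eta-\varepsilon'$ have the distribution of $R$, so Jensen's inequality gives
\[
\|\bg-\bg_0\|_2^2\le4\,\E|\bH(V-V'+R)-\bH(V-V')|^2 .
\]
The component of this difference in $\mathcal{W}_l$ has squared length at most $4b^2d_l\omega_l^{-2/\nu}$. It vanishes unless $|R|\ge\Delta/2$ and one of the two arguments has modulus at least $8\Delta M_l$. That requires either $|R|\ge4\Delta M_l$, or both $|R|\ge\Delta/2$ and $|N-N'|\ge4M_l$. Now $\E|R|^3\le3B$, and
\[
\Prob(|N-N'|\ge4M_l)\le2\,\Prob(N\ge4M_l)\le2\sum_{l'\in\cL,\ l'\ge l-1}\omega_{l'}\le C\omega_l .
\]
So the component is nonzero with probability at most $C\Delta^{-3}(\omega_l+2^{-3l})$. In cases (a) and (b), $l=0$ and $|\cL|=1$. In cases (c) and (d), $\nu\le1+\sqrt3<3$ and $|\cL|\le l+1$. Thus in every case $2^{-3l}\le C2^{-l\nu}/|\cL|\le C\Delta^2\omega_l$. Summing over $l$ yields
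\begin{equation}
\|\bg-\bg_0\|_2^2\le C\Gamma/\Delta,\qquad \|\bg\|_2^2\le C\Gamma .
\label{eq:leak}
\end{equation}

Let $\bxi_0=(\psi\bOm-R\bI)\bmu$, so that $\|\bxi_0\|_2^2\le C(2+\Gamma)$. By \eqref{eq:reduce}, $\E(\bg^\top\bxi)=\E(\bg^\top\bxi_0)$. Equation \eqref{eq:stein} gives $\E(\Psi\psi)=t\phi_R(t)$, and direct calculation gives $\E(\Psi R)=-\phi_R'(t)$. Using \eqref{eq:centred} and then \eqref{eq:definite},
\[
|\E(\bg_0^\top\bxi_0)|=P_0|\E(\bF^\top\bA\bmu)|=P_0|\E(\bF^\top\bA\bF)|\ge\Gamma/(4B^2).
\]
If $\Gamma\ge1$, then \eqref{eq:leak} gives $|\E\{(\bg-\bg_0)^\top\bxi_0\}|\le C_1\Gamma/\sqrt\Delta$, where $C_1$ does not depend on $\Delta$.

Now fix $\Delta$ as the smallest admissible value with $C_1/\sqrt\Delta\le1/(8B^2)$. Because $t\ge1/(2B^3)$, this value, and hence $K_0$, is bounded in terms of $\nu$ and $B$. For $\Gamma\ge1$, we obtain from \eqref{eq:sandwich} that
\[
G\ge B^{-1}\|\Pi_\cG\bxi\|_2^2\ge\frac{\{\E(\bg^\top\bxi)\}^2}{B\|\bg\|_2^2}\ge c\Gamma .
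\]
The same inequalities hold when $\cG$ is generated by the equal weights only. Including the case $\Gamma<1$, we have $1+G\ge c\Gamma$.

\subsection{Evaluation of the gain}

With $\Delta$ fixed, \eqref{eq:Gamma} gives
\[
\Gamma\ge c\,|\cL|^{-(1-2/\nu)}\sum_{l\in\cL}d_l\,(2^{-l\nu})^{1-2/\nu}.
\]
In cases (a) and (b), the right side is $cd_0\ge c'\Lambda_\nu$. Here we use that $J\le0$ implies $c_0p<3M_0^{2/\nu}$, so that $d_0$ is then of order $p$.

In cases (c) and (d), $M_0^{2/\nu}$ is of order $d$ and $M_J^{2/\nu}$ is of order $p$. Hence $2^J$ is of order $(p/d)^{\nu/2}$. In case (c),
\[
\Gamma\ge cp\,2^{-J(\nu-2)}\ge c'p(d/p)^\alpha .
\]
In case (d), $2/\nu=\nu-2$, so each term of the sum is of order $d$. Therefore
\[
\Gamma\ge cd\,|\cL|^{2/\nu}\ge c'd\,\{\log(ep/d)\}^{2/\nu}.
\]
Thus $\Gamma\ge c\Lambda_\nu(p,S)$ in every case. \qed

\section{Verifying the conditions on the errors}\label{s:verify}

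Let $\bU_k=\lambda_k\bSig^{1/2}\mathbf{Z}_k$, and let $\varepsilon$ be a constant multiple of $\lambda_0Z_0$. Here $Z_0$ and the $\mathbf{Z}_k$ are standard normal, $\bSig$ is a random matrix, $\lambda_1,\ldots,\lambda_r$ have a common distribution, and all these variables and $\lambda_0$ are independent. Suppose that $\lambda_k>0$ and $\E(\lambda_k^3+\lambda_k^{-3})\le B_0$ for $k=0,\ldots,r$. Suppose also that $\|\bSig\|_\op\le B_0$, and that $\bbeta^\top\bSig\bbeta$ varies by a factor of at most $B_0$. This covers the error distributions listed after Condition \ref{c:errors}. Constants below depend only on $B_0$ and $r$.

By convexity,
\[
\|\E(\bmm_U\bmm_U^\top)\|_\op\le B_0\,\E(\lambda_1^2)\,\E(\varepsilon-\bU_2^\top\bbeta)^2\le rB_0\,\E(\lambda_1^2).
\]
The functional $\mathcal{U}$ is convex, so it suffices to bound its mean after conditioning further on $\bSig$, the $\lambda_k$, and all differences between replicates. The precision-weighted mean of the $\bU_k$ is conditionally independent of these differences. Thus $z_1$ is conditionally normal, with a variance $s^2$ that satisfies $s^{-2}\le C\sum_k\lambda_k^{-2}$. A normal density $f$ with variance $s^2$ has
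\[
\mathcal{U}(f)\le C(1+s^{-1})\Big\{1+s^{-2}+\int|x|^3f(x)\,dx\Big\}.
\]
Also, $\E(|z_1|^3\mid\bSig,\lambda_1,\ldots,\lambda_r)\le C\sum_k\lambda_k^3$. Independence of the $\lambda_k$ now gives $\E\,\mathcal{U}(f_1)\le C$. The same calculation applies to $f_0$, which verifies Condition \ref{c:errors}.

For Condition \ref{c:room}, recall that $v$ lies in the compact interval $[1,B]$. If $R$ has a fixed non-normal distribution, then $\phi_R$ differs somewhere from each function $e^{-vt^2/2}$. Compactness gives a uniform gap on a bounded range of $t$. If instead $v\ge1+\delta$, then
\[
\phi_R(t)-e^{-vt^2/2}\ge(1-t^2/2)-(1-vt^2/2+v^2t^4/8)\ge\delta t^2/2-B^2t^4/8,
\]
and the right side equals $\delta^2/(2B^2)$ at $t^2=2\delta/B^2$. In both cases the displayed inequality of Condition \ref{c:room} holds with a larger constant $B$.

\end{document}
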